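# How many Monte Carlo or quasi-Monte Carlo points does a marginal likelihood need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to subpolynomial factors, the number $m$ of grid points needed by the simulated likelihood of a generalized linear mixed model with $k$ groups, $n$ observations per group and $p$ random effects, when $m$ and $k$ grow as powers of $n$. The threshold is $n^{p/2}\min\{k,\max(n,\sqrt k)\}$ for $p\ge2$ and $\min(k\sqrt n,n\sqrt k)$ for $p=1$. Above it, the estimator and the likelihood ratio statistic are equivalent to their exact versions. Below it, the worst-case coverage of likelihood ratio confidence regions tends to zero. The threshold is the same for Monte Carlo (MC) and for every randomly shifted low discrepancy grid, so quasi-Monte Carlo (QMC) saves no power of $n$ or $k$. Widening and reweighting the grid restores a polynomial advantage. With still fewer points the estimator can be inconsistent, and we find its limit. For Gaussian responses, MC with polynomially fewer than $n^{p/2}$ points inflates the random effects covariance by exactly $1+2/p$.

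## 1. Introduction

The likelihood of a mixed model with $k$ independent groups is a product of $k$ integrals. When the random effects are $N(\mu,AA^\top)$, the usual simulated likelihood replaces each of them by an average,
$$
L_i(\theta)=\int f(y_i\mid\mu+Az)\phi(z)\,dz\;\approx\;\tilde L_i(\theta)=\frac1m\sum_{j=1}^m f\{y_i\mid\mu+A\Phi^{-1}(x_{ij})\}.\tag{1}
$$
Here $\theta=(\mu,A)$, $f$ is the conditional likelihood of the $n$ observations in a group, $\phi$ is the standard normal density on $\mathbb R^p$, and the normal quantile function $\Phi^{-1}$ acts coordinatewise. The $x_{ij}\in[0,1]^p$ are either uniform random points (MC) or a low discrepancy grid (QMC). Formula (1) with Halton points is the standard way to fit mixed logit models (Bhat, 2001; Train, 2009).

The integrand narrows as $n$ grows, so error rates for a fixed function do not tell us how to choose $m$. Tang (2025) asked how the accuracy of MC and QMC for likelihoods depends jointly on $n$, $m$ and $p$, and when QMC is preferable. That paper gives upper bounds for grids recentred at the mode, including a bound for the approximate marginal maximum likelihood estimator (MMLE). Upper bounds alone cannot show how many points are necessary, or that one method needs fewer than another.

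We settle both questions for the uncentred rule (1). The first two columns below are sharp thresholds for valid likelihood ratio inference, and they apply to MC and QMC alike. The last column is a sufficient size for a widened QMC grid.

| | $p=1$ | $p\ge2$ | widened QMC |
|---|---|---|---|
| $k\le n$ | $n^{1/2}k$ | $n^{p/2}k$ | $n^{p/2}k^{1/2}$ |
| $n\le k\le n^2$ | $nk^{1/2}$ | $n^{p/2+1}$ | $n^{(p+1)/2}$ |
| $k\ge n^2$ | $nk^{1/2}$ | $n^{p/2}k^{1/2}$ | $n^{p/2}k^{1/4}$ |

QMC is much more accurate than MC for a typical group. However, a fraction of about $n^{p/2}/m$ of the groups lie so far in the Gaussian tail that the peak of their likelihood contains at most about one grid point. Even spacing cannot help these groups, and they alone force the threshold.

Section 2 reviews earlier work and the tools we use. Section 3 proves the thresholds, Section 4 identifies the limit of the estimator when there are too few points, and Section 5 discusses the scope of the results. The appendices prove the estimates for a single group.

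## 2. Background

For fixed $n$ and independent MC draws, the simulated MMLE is consistent if $m\to\infty$, and equivalent to the exact MMLE if $m/\sqrt k\to\infty$ (Gouriéroux and Monfort, 1991; Lee, 1995). Munger et al. (2012) study how randomized QMC reduces the bias and variance of the simulated log-likelihood. Sufficient conditions for valid inference from approximate likelihoods are given by Ogden (2017), Griebel et al. (2019) and Stringer, Bilodeau and Tang (2025). We know of no matching necessary conditions for (1) when $n$ grows.

Several related phenomena are known.

- Non-adaptive quadrature performs poorly for large groups (Rabe-Hesketh, Skrondal and Pickles, 2005).
- Integration based on the prior deteriorates as a posterior concentrates (Schillings, Sprungk and Wacker, 2020; Egéa et al., 2026).
- Tail behaviour governs the QMC rate for a fixed integrand, and importance sampling can improve it (Owen, 2006; He, Zheng and Wang, 2023). The widened grid of Section 3.4 uses this idea.
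- The functional in Theorem 3(iii) is a weighted form of the distortion formula in quantization theory (Zador, 1982; Graf and Luschgy, 2000).

The star discrepancy $D_m^\star$ of $x_1,\dots,x_m$ is the largest absolute difference between the empirical measure and the volume of a box anchored at the origin. Let $\phi_\gamma$ be the $N(0,\gamma^2I_p)$ density and $z_j=\gamma\Phi^{-1}(x_j)$. If a smooth function $q$ and its mixed derivatives decay exponentially, the Koksma–Hlawka inequality gives
$$
\Big|\sum_jq(z_j)-m\int q\phi_\gamma\Big|\le mD_m^\star\int|\partial_1\cdots\partial_pq(z)|\,dz.\tag{2}
$$
Shifting a grid modulo one multiplies $D_m^\star$ by at most $4^p$.

We also use the concentration inequality of Esseen (1968). If $Y_1,\dots,Y_k$ are i.i.d., then
$$
\sup_xP\Big(x\le\sum_iY_i\le x+1\Big)\le C\big[k\,E\min\{1,(Y_1-Y_2)^2\}\big]^{-1/2}.\tag{3}
$$

Throughout, $p$ is fixed, $n\to\infty$, and the positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $P(|X|>n^\epsilon Y)$ is negligible for every $\epsilon>0$, uniformly in all parameters. For deterministic quantities this means $|X|\le n^{o(1)}Y$. If every moment of $X$ is polynomially bounded and $Y\ge n^{-C}$ is deterministic, then $X\prec Y$ implies $E|X|^j\prec Y^j$ for each $j$.

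## 3. Main results

### 3.1. Assumptions

**Assumption 1.** The groups are i.i.d., with random effects $u_i\sim\pi_\theta=N(\mu,AA^\top)$, where $A$ is lower triangular with positive diagonal. The parameter set $\Theta$ is compact and convex, and the true value $\theta_0$ is interior. Given $u_i=u$, the data $y_i$ consist of $n$ i.i.d. pairs $(X,T)$. The law of the covariate $X$ does not involve $u$. Given $X$, the statistic $T\in\mathbb R^p$ has density $\exp\{u^\top T-B(u;X)\}$ with respect to a measure which may depend on $X$.

**Assumption 2.** Every $u$-derivative of $B$ of order $j\ge1$ is bounded by $C_je^{C_j|u|}$, and $\nabla^2B(u;X)\succeq e^{-C|u|}\nabla^2B(0;X)$. The information $I(u)=E\nabla^2B(u;X)$ is positive definite at $u=0$.

**Assumption 3.** The grids are independent across groups and independent of the data. For MC, each consists of $m$ i.i.d. uniform points. For QMC, each is a uniform random shift modulo one of a fixed set with $D_m^\star\le m^{-1+o(1)}$.

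**Assumption 4.** $m=n^{a+o(1)}$ and $k=n^{b+o(1)}$ for some $a,b>0$.

**Remark 3.1.** With bounded, nondegenerate covariates, the assumptions cover logistic, multinomial logit and Poisson regression with random coefficients, and Gaussian regression with known error variance. Halton points, Sobol' points and good lattices all satisfy the discrepancy condition.

We treat (1) as the case $\gamma=1$ of the rule
$$
\tilde L_i(\theta)=\frac1m\sum_jw(z_{ij})f(y_i\mid\mu+Az_{ij}),\qquad z_{ij}=\gamma\Phi^{-1}(x_{ij}),\quad w=\phi/\phi_\gamma,\quad\gamma\in\{1,\sqrt2\}.
$$
Let $\Lambda=\sum_i\log L_i$ and $\tilde\Lambda=\sum_i\log\tilde L_i$, with maximizers $\hat\theta$ and $\tilde\theta$ over $\Theta$. The likelihood ratio statistics are
$$
W(\theta)=2\{\Lambda(\hat\theta)-\Lambda(\theta)\},\qquad\tilde W(\theta)=2\{\tilde\Lambda(\tilde\theta)-\tilde\Lambda(\theta)\}.
$$
Put $R_i=\tilde L_i/L_i$ and $G=\tilde\Lambda-\Lambda=\sum_i\log R_i$. Finally, define
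$$
d=a-p/2,\qquad\nu_*=\max\{0,\min(b-1,b/2)\}.
$$

### 3.2. The error in one group

We drop the index $i$. Let $\ell(u)=\log f(y\mid u)$, let $\hat u$ be its maximizer, and put $h(u)=\exp\{\ell(u)-\ell(\hat u)\}$. The next three lemmas are proved in the appendices.

**Lemma 1.** There is a set $\mathcal G$ of data, not depending on $\theta$, on which $\hat u$ exists and $|\hat u|\le C\sqrt{\log n}$, such that the following hold uniformly on $\Theta$.

(a) The event $\{y\in\mathcal G,\ |\hat u-u|\le n^{-1/3}\}$ fails with $P_\theta$-probability $O(n^{-2a-b-2})$.

(b) For $y\in\mathcal G$ and $t=|u'-\hat u|$, we have $h(u')\le\exp\{-n^{1-o(1)}\min(t,t^2)\}$. Moreover $-\log h(u')$, $|\nabla\ell(u')|$ and each higher derivative of $\ell$ are bounded by $Cne^{C(|\hat u|+t)}$ times $t^2$, $t$ and $1$, respectively.

(c) For $y\in\mathcal G$ and $j=1,2$,
$$
\int h^j=n^{-p/2+o(1)},\qquad\int h^j\pi_\theta=\{1+O_\prec(n^{-1/2})\}\,\pi_\theta(\hat u)\int h^j.
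$$
The first two $\theta$-derivatives of $\log L(\theta)-\log\pi_\theta(\hat u)$ are $O_\prec(n^{-1/2})$.

For $y\in\mathcal G$, define
$$
\hat z=A^{-1}(\hat u-\mu),\qquad\lambda=mn^{-p/2}\phi_\gamma(\hat z),\qquad r=\min\{\max(1,\lambda^{-1/p}),\sqrt n\}.
$$
Roughly, $\lambda$ is the expected number of grid points under the peak of the likelihood. When $\lambda<1$, $r$ is the distance to the nearest point in units of $n^{-1/2}$. Put
$$
v=\begin{cases}r^2,&\lambda<1,\\ \lambda^{-1},&\lambda\ge1\ \text{(MC)},\\ \lambda^{-2},&\lambda\ge1\ \text{(QMC)}.\end{cases}
$$
In Lemmas 2 and 3, $y\in\mathcal G$ and $\theta\in\Theta$ are fixed, and only the grid is random.

**Lemma 2.** We have $\log R\prec\sqrt v+v$, $\nabla\log R\prec\sqrt{nv}$, and
$$
|E\log R|+|E\nabla\log R|+n^{-1}|E\nabla^2\log R|\prec v.
$$
If $\lambda<1$, then $\nabla^2\log R\prec nv$. If $\lambda\ge n^\epsilon$ for a fixed $\epsilon>0$, then $-E\log R=\frac12\operatorname{Var}R+O_\prec(v^{3/2})$.

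For every grid, $\log R\le C\log n$. Also, $\log R$ and its first two derivatives are bounded on $\Theta$ by $n^C\exp(C\max_j|z_j|)$.

The last bound makes all moments polynomially bounded. It also lets us pass from fixed $\theta$ to a supremum over $\theta$, by a union bound over a net of polynomial size.

**Lemma 3.** Let $\gamma=1$ and $n^\epsilon\le r\le n^{1/2-\epsilon}$. Let $\partial_l$ denote differentiation in $\mu$ along the $l$-th column of $A$. For both MC and QMC,
$$
-E\log R\ge n^{-o(1)}r^2,\qquad\sum_{l=1}^p\operatorname{Var}(\partial_l\log R)\ge n^{1-o(1)}r^2.
$$

With probability tending to one, all groups lie in $\mathcal G$. Their total error is then controlled by $V(\theta)=\sum_iv_i(\theta)$.

**Proposition 1.** Suppose that $d>0$ and that $P\{V(\theta_0)\le n^{\nu+\epsilon}\}\to1$ for every $\epsilon>0$. If $\nu<b$, then $\tilde\theta$ is consistent. If $\nu<\nu_*$, then
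$$
\sqrt k(\tilde\theta-\hat\theta)\xrightarrow{P}0,\qquad\tilde W(\theta_0)-W(\theta_0)\xrightarrow{P}0,\qquad\tilde W(\theta_0)\xrightarrow{D}\chi^2_{\dim\theta}.\tag{4}
$$

*Proof.* By Lemma 1, after subtracting a term free of $\theta$, $\Lambda/k$ converges in probability in $C^2(\Theta)$ to $-\mathrm{KL}(\pi_{\theta_0}\|\pi_\theta)$. The exact score of a group is $E\{\nabla\log\pi_{\theta_0}(u)\mid y\}$, so it is centred and has bounded fourth moment. By Lemma 1, it therefore differs from $\nabla\log\pi_{\theta_0}(u)$ by $o(1)$ in $L^2$. The usual Taylor expansion gives $\hat\theta-\theta_0=O_p(k^{-1/2})$ and $W(\theta_0)\to\chi^2_{\dim\theta}$. With probability tending to one, it also gives
$$
\Lambda(\hat\theta)-\Lambda(\theta)\ge ck|\theta-\hat\theta|^2\quad\text{for all }\theta\in\Theta.\tag{5}
$$

Let $\mathcal B=\{y\in\mathcal G:|\hat u|^2\le c_0\log n\}$, with $c_0$ so small that $\lambda\ge n^{d/2}$ on $\mathcal B\times\Theta$. A group in $\mathcal B$ has $\sup_\theta|\log R|\prec n^{-d/4}$. A group lies outside $\mathcal B$ with probability at most $n^{-c}$, and then still has $\log R\le C\log n$. Hence, with probability tending to one,
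$$
\sup_\Theta G\le kn^{-c}.\tag{6}
$$
For a fixed $\theta$, Lemma 2 also gives
$$
G(\theta)\prec\sqrt{kV(\theta)}+V(\theta).\tag{7}
$$
If $\nu<b$, then (5)–(7) and $\tilde\Lambda(\tilde\theta)\ge\tilde\Lambda(\theta_0)$ place both $\tilde\theta$ and $\hat\theta$ in a ball $\mathcal N$ of radius $n^{-c}$ about $\theta_0$. This proves consistency.

On $\mathcal N$ we have $v_i(\theta)=\{1+o(1)\}v_i(\theta_0)$. Given the data, the terms of $G$ are independent. Lemma 2 and the Marcinkiewicz–Zygmund inequality therefore give, with $V=V(\theta_0)$,
$$
\sup_{\mathcal N}|G|\prec\sqrt V+V,\qquad\sup_{\mathcal N}|\nabla G|\prec\sqrt{nV}+V.
$$
If $\nu<0$, the first supremum is $o_p(1)$. If $\nu<\min(b-1,b/2)$, the second is $o_p(\sqrt k)$. In either case, the inequalities
$$
ck|\tilde\theta-\hat\theta|^2\le\Lambda(\hat\theta)-\Lambda(\tilde\theta)\le G(\tilde\theta)-G(\hat\theta)
$$
show that all three of their terms are $o_p(1)$. Then $G(\tilde\theta)-G(\theta_0)=o_p(1)$ as well, and (4) follows. ∎

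### 3.3. The common threshold of MC and QMC

Define
$$
a_*=\begin{cases}p/2+\min\{b,\max(1,b/2)\},&p\ge2,\\ 1/2+\min\{b,(b+1)/2\},&p=1.\end{cases}
$$

**Theorem 1 (MC and QMC).** Under Assumptions 1–4, the following hold for the rule (1).

(i) If $a>a_*$, then (4) holds, uniformly for $\theta_0$ in compact subsets of the interior of $\Theta$.

(ii) If $a<a_*$, then for every nonempty open set $O\subset\Theta$ and every critical value $x<\infty$,
$$
\inf_{\theta\in O}P_\theta\{\tilde W(\theta)\le x\}\longrightarrow0.
$$

*Proof.* Say that a group in $\mathcal G$ has *depth* $s$ if $\phi(\hat z)=n^{-s}$, where $\hat z$ is computed at the true parameter. Let $0<s\le2a+b+1$. By Lemma 1(a), the depth exceeds $s$ with probability $n^{-s+o(1)}$. The shell
$$
\mathcal S_s=\{y\in\mathcal G:\ n^{-s}/2\le\phi(\hat z)\le2n^{-s}\}
$$
also has probability $n^{-s+o(1)}$.

At depth $s$ we have $\lambda=n^{d-s+o(1)}$ and $v\le n^{\kappa(s-d)+o(1)}$, where $\kappa(t)=t$ for $t\le0$ and $\kappa(t)=\min(2t/p,1)$ for $t\ge0$. Put
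$$
\nu=\max_{0\le s\le b}\{b-s+\kappa(s-d)\}.\tag{8}
$$
If $d\le0$, then $\nu\ge b$. If $p\ge2$ and $d\ge0$, then $\nu=b-d$. If $p=1$, the maximum is attained at $s=\min(a,b)$, and
$$
\nu=\begin{cases}b-d,&b\le d,\\2(b-d),&d\le b\le a,\\ b-a+1,&b\ge a.\end{cases}
$$
In every case $\nu-\nu_*$ has the sign of $a_*-a$.

**Part (i).** With probability tending to one, no group has depth above $b+\epsilon$. Markov's inequality, applied to the groups of smaller depth, gives $V(\theta_0)\le n^{\nu+C\epsilon}$ with probability tending to one. Since $\nu<\nu_*<b$, we have $d>0$, and Proposition 1 applies. All the estimates are uniform in $\theta_0$.

For part (ii), note that the Kullback–Leibler divergence between the laws of the data at $\theta$ and $\theta'$ is at most $k\,\mathrm{KL}(\pi_\theta\|\pi_{\theta'})$. Thus, if $|\theta-\theta'|=o(k^{-1/2})$, the total variation distance between these laws tends to zero, and $\Lambda(\theta')-\Lambda(\theta)=o_p(1)$.

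**Part (ii), Case 1: $\nu>\max(0,b-1)$.** In this case simulation noise destroys coverage. We can choose $s$ with
$$
\max(d,0)<s<\min(a,b),\qquad b-s+2(s-d)/p>b-1.
$$
For $p\ge2$, take $s$ just above $\max(d,0)$. For $p=1$, take it just below $\min(a,b)$.

Let $N=kn^{-s}$ and $r_0=n^{(s-d)/p}$. There is an $\eta>0$ such that $N\ge n^{4\eta}$ and $nNr_0^2\ge kn^{4\eta}$ for large $n$. Set
$$
\tau=n^\eta N^{-1/2}\le n^{-\eta},\qquad t=\tau/(\sqrt n\,r_0)\le n^{-\eta}k^{-1/2}.
$$

Fix $\theta\in O$. By Lemma 3, there is an index $l$ such that $\operatorname{Var}(\partial_l\log R\mid y)\ge n^{1-o(1)}r_0^2$ on a subset $\mathcal S\subset\mathcal S_s$ of probability $n^{-s+o(1)}$. Fix an integer $J$, and let $\theta_j=(\mu+jtAe_l,A)$ for $1\le j\le J$.

For $j\ne j'$, put $Y_i=\log\tilde L_i(\theta_j)-\log\tilde L_i(\theta_{j'})$. Given $y_i\in\mathcal S$, Lemma 2 shows that $Y_i$ is a constant plus
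$$
(j-j')\,t\,\partial_l\log R_i(\theta)+O_\prec(\tau^2).
$$
Its conditional variance is therefore at least $n^{-o(1)}\tau^2$, and its deviation from its conditional mean is $O_\prec(\tau)$. It follows that $E[\min\{1,(Y_i-x')^2\}\mid y_i]\ge n^{-o(1)}\tau^2$, uniformly in $x'\in\mathbb R$. Hence
$$
k\,E\min\{1,(Y_1-Y_2)^2\}\ge n^{-o(1)}N\tau^2\to\infty.
$$

By (3), $|\tilde\Lambda(\theta_j)-\tilde\Lambda(\theta_{j'})|\to\infty$ in probability. So, with probability tending to one, at most one of the $\theta_j$ satisfies $\tilde W(\theta_j)\le x$. The total variation bound now gives
$$
\sum_{j=1}^JP_{\theta_j}\{\tilde W(\theta_j)\le x\}\le1+o(1).
$$
As $J$ is arbitrary, (ii) follows.

**Part (ii), Case 2: $b/2<\nu\le b-1$.** This is the only remaining case, and here simulation bias destroys coverage. We have $\nu>1$ and $d>0$, and if $p=1$ then $b>a$. Consequently (8) is also the maximum over all $s\ge0$, and
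$$
E_\theta(1_{\mathcal G}v)\le n^{\nu-b+o(1)}.\tag{9}
$$

By Jensen's inequality,
$$
\omega_\theta(dy)=-1_{\mathcal G}\,E\{\log R(\theta)\mid y\}\,P_\theta(dy)
$$
is a positive measure. Its total mass satisfies
$$
K(\theta)=n^{\nu-b+o(1)}\quad\text{uniformly on }\Theta.\tag{10}
$$
The upper bound follows from (9) and Lemma 2. For the lower bound, apply Lemma 3 on $\mathcal S_s$, with $s$ just above $d$ if $p\ge2$, and just below $a$ if $p=1$.

Let $\beta(\theta)=E_\theta\{1_{\mathcal G}\nabla\log R(\theta)\}$. Differentiating $K$ gives
$$
\nabla K(\theta)=\int\nabla\log L(\theta)\,d\omega_\theta-\beta(\theta).\tag{11}
$$
We use this identity to show that $\beta$ cannot be small throughout $O$.

First, there is a measure $\omega$ on the set $\mathcal B$ of Proposition 1, not depending on $\theta$, such that
$$
\|1_{\mathcal B}\,\omega_\theta-\omega\|_{TV}\le n^{-c}K(\theta).\tag{12}
$$
For QMC, take $\omega=0$. Indeed, $v\le n^{-d/2}\lambda^{-1}$ on $\mathcal B$, and $E_\theta(1_{\mathcal B}\lambda^{-1})\le n^{-d+o(1)}\le n^{\nu-b+o(1)}$.

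For MC, Lemma 2 lets us replace $-E\log R$ by
$$
\tfrac12\operatorname{Var}R=\frac1{2m}\Big\{\frac{\int h^2\pi_\theta}{(\int h\pi_\theta)^2}-1\Big\}.
$$
The density of $y$ is $f(y\mid\hat u)\int h\pi_\theta$. By Lemma 1(c), the product of these two expressions is $f(y\mid\hat u)\int h^2/(2m\int h)$, up to a factor $1+O_\prec(n^{-1/2})$. This is free of $\theta$, which proves (12). Write $K_0$ for the mass of $\omega$.

Now fix $\epsilon>0$ and a square of parameters inside $O$,
$$
\theta(\alpha,\tau)=(\mu_*+\alpha A_*e_1,\ e^\tau A_*),\qquad|\alpha|,|\tau|\le\eta.
$$
Suppose that $|\beta|\le n^{-\epsilon}K$ on the whole square, for infinitely many $n$. We have $\hat z=e^{-\tau}(\hat z_*-\alpha e_1)$, where $\hat z_*$ is its value at the centre. By (11) and Lemma 1(c),
$$
\partial_\tau K=\int(|\hat z|^2-p)\,d\omega_\theta+o(K),\qquad\partial_\alpha K=e^{-\tau}\int\hat z_1\,d\omega_\theta+o(K).\tag{13}
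$$

Outside $\mathcal B$ we have $|\hat z|^2\ge c_1\log n$. Put $M=\int_{\mathcal B^c}|\hat z|^2d\omega_\theta$. Then (12) and (13) give
$$
\partial_\tau K\ge M-(p+1)K\ge(c_1\log n-p-2)(K-K_1),\tag{14}
$$
where $K_1=\{1+o(1)\}K_0$ does not depend on $(\alpha,\tau)$.

Integrate (14) from any $\tau\le0$ up to $\eta$. This gives $K-K_1\le n^{-c}K(\theta(\alpha,\eta))$, which is $o(K)$ by (10). Since (12) also gives $K_0\le\{1+o(1)\}K$, we conclude that
$$
K=\{1+o(1)\}K_0\quad\text{uniformly for }\tau\le0.\tag{15}
$$
In particular $K_0>0$. The first inequality in (14) now yields $\int_{-\eta}^0M\,d\tau=O(K_0)$.

For $\tau\le0$, the second equation in (13) becomes
$$
\partial_\alpha K=e^{-2\tau}\Big(\int\hat z_{*,1}\,d\omega-\alpha K_0\Big)+O\big(M/\sqrt{\log n}\big)+o(K_0).
$$
Multiply by $\operatorname{sign}(\alpha)$ and integrate over $[-\eta,\eta]\times[-\eta,0]$. The left side is $o(K_0)$ by (15). The right side is
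$$
-\eta^2K_0\int_{-\eta}^0e^{-2\tau}d\tau+o(K_0).
$$
This is a contradiction.

Hence, for all large $n$, the square contains a point $\theta_n$ with $k|\beta(\theta_n)|\ge n^{\nu-2\epsilon}$. Move from $\theta_n$ a distance $t=n^{3\epsilon-\nu}$ in the direction of $\beta(\theta_n)$, and call the result $\theta_n'$. By Lemma 2 and (9), under $P_{\theta_n}$ the sum
$$
\sum_i1_{\mathcal G}(y_i)\{\log R_i(\theta_n')-\log R_i(\theta_n)\}
$$
has mean at least $n^\epsilon-O_\prec(t^2n^{1+\nu})$ and variance $O_\prec(t^2n^{1+\nu})$.

Choose $\epsilon$ small. Then $t^2n^{1+\nu}\le n^{-c}$ because $\nu>1$, and $t=o(k^{-1/2})$ because $\nu>b/2$. Thus $\tilde\Lambda(\theta_n')-\tilde\Lambda(\theta_n)\to\infty$ in $P_{\theta_n}$-probability, and so does $\tilde W(\theta_n)$. ∎

### 3.4. Improved rates for QMC on a widened grid

The obstruction in Theorem 1 can be removed by multiplying the normal points by $\sqrt2$ and correcting with the weights $w(z)=2^{p/2}e^{-|z|^2/4}$. The resulting grid still does not depend on the data.

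**Theorem 2 (QMC).** Under Assumptions 1–4, let $\gamma=\sqrt2$ and $p\ge1$. Then $\tilde\theta$ is consistent if $a>p/2$, and (4) holds if
$$
a>\frac p2+\frac12\min\{b,\max(1,b/2)\}.
$$

*Proof.* For QMC, $v\le\lambda^{-2}$ for every value of $\lambda$. Since $\phi_\gamma^2$ is proportional to $\phi$, a group of depth $s$ has $v\le n^{s-2d+o(1)}$. The argument for Theorem 1(i) therefore verifies the hypothesis of Proposition 1 with $\nu=b-2d$. The two stated conditions are $\nu<b$ and $\nu<\nu_*$. ∎

## 4. Mixed models with too few points

We now identify the limit of the estimator based on (1). Write $\Sigma=AA^\top$, with $\sigma^2=\Sigma$ when $p=1$, and let $b'=\min(b,1)$.

**Theorem 3.** Let Assumptions 1–4 hold with $\gamma=1$, and suppose that the relevant limit below is interior to $\Theta$. All convergence is in probability.

(i) (MC and QMC) If $p\ge2$ and $a>p/2$, then $\tilde\theta\to\theta_0$.

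(ii) (MC and QMC) If $p=1$ and $a>1/2$, then $\tilde\mu\to\mu_0$ and
$$
\frac{\tilde\sigma^2}{\sigma_0^2}\to\rho_*=\max\Big\{1,\frac{2b'}{2a-1+b'}\Big\}.
$$

(iii) (MC) If $a<p/2$, then $\tilde\theta$ converges to the unique minimizer $\theta^\dagger$, over all nondegenerate Gaussian laws, of
$$
Q(\theta)=\int\pi_{\theta_0}(u)\,\pi_\theta(u)^{-2/p}\,\{\det I(u)\}^{1/p}\,du.
$$

For example, take a logistic random intercept model with $k\ge n$ and $m=n^{2/3}$ shifted Halton points. The relative error for a typical group tends to zero, yet the variance estimate converges to $3\sigma_0^2/2$.

*Proof.* Part (i) is Proposition 1 with $\nu=b-d$.

**Part (ii).** Write $\rho=\sigma^2/\sigma_0^2$. A group of depth $s$ has $\lambda(\theta)=n^{d-s/\rho+o(1)}$, uniformly on $\Theta$.

First take $\theta'$ with mean $\mu_0$ and $\rho>\rho_*$. The linear function $2(s/\rho-d)-s$ is negative at both $s=0$ and $s=b'$. Since $\kappa\le1$, it follows that $\kappa(s/\rho-d)-s<0$ on $[0,b]$. Thus $V(\theta')\le kn^{-c}$ with probability tending to one. By (6) and (7),
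$$
\mathrm{KL}(\pi_{\theta_0}\|\pi_{\tilde\theta})\le\mathrm{KL}(\pi_{\theta_0}\|\pi_{\theta'})+o_p(1).\tag{16}
$$
Letting $\rho\downarrow\rho_*$ finishes the proof when $\rho_*=1$.

If $\rho_*>1$, fix $0<\rho_1<\rho_*$. Choose $s$ just below $b'$, and then $\xi$ with
$$
s<\xi<\min\{1,2(s/\rho_1-d)\}.
$$
Let $\rho\le\rho_1$. A group in $\mathcal S_s$ has a grid point within $n^{(\xi-1)/2}$ of $\hat z(\theta)$ with probability at most $n^{d+\xi/2-s/\rho_1+o(1)}=o(1)$. Without such a point, Lemma 1 gives $\log R\le-n^{\xi-o(1)}$.

With probability tending to one, there are $n^{b-s+o(1)}$ groups in $\mathcal S_s$. Hoeffding's inequality and a polynomial net then give
$$
\sup_{\rho\le\rho_1}G\le-n^{b-s+\xi-o(1)}+Ck\log n.
$$
The right side divided by $k$ tends to $-\infty$, while $\Lambda$ varies by $O_p(k)$ and $G(\theta')=o_p(k)$. Hence $\tilde\sigma^2/\sigma_0^2\ge\rho_*-o_p(1)$. Subject to $\rho\ge\rho_*$, the divergence in (16) is uniquely minimized at $\mu=\mu_0$ and $\rho=\rho_*$. This proves (ii).

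**Part (iii).** The function $Q$ is lower semicontinuous, and it is finite for large $\Sigma$. Where finite, it is strictly convex in the natural Gaussian parameters. Jensen's inequality gives $\log Q\ge(2/p)\mathrm{KL}(\pi_{\theta_0}\|\pi_\theta)-C$, so its sublevel sets are compact. Thus $\theta^\dagger$ exists and is unique.

On the event in Lemma 1(a), define
$$
Y_i(\theta)=\frac{m^{2/p}}n\min_j\{-\log h_i(\mu+Az_{ij})\},
$$
and set $Y_i=0$ otherwise. An average of $m$ positive terms lies within a factor $m$ of their maximum, and $m^{2/p}\log m/n\to0$. Therefore $\tilde\theta$ minimizes $\bar Y=k^{-1}\sum_iY_i$ up to $o_p(1)$.

Condition on $u_i=u$, and let $\theta_n\to\theta$. The set $\{-\log h_i\le tnm^{-2/p}\}$ is convex, and $-\nabla^2\ell/n\to I(u)$ in probability on shrinking neighbourhoods of $u$. Hence $m$ times the $\pi_{\theta_n}$-probability of this set converges to
$$
C_p\,t^{p/2}\pi_\theta(u)\{\det I(u)\}^{-1/2}.
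$$
So $Y_i(\theta_n)$ has a conditional Weibull limit, with mean $c_p\pi_\theta(u)^{-2/p}\{\det I(u)\}^{1/p}$. Here $C_p$ and $c_p$ depend only on $p$.

It follows that $E\min(Y_i,H)$ converges uniformly on $\Theta$ to a continuous function $Q_H$, and that $Q_H\uparrow c_pQ$ as $H\to\infty$. Hoeffding's inequality and a polynomial net give
$$
\bar Y\ge Q_H-o_p(1)\quad\text{uniformly on }\Theta.\tag{17}
$$

For the matching upper bound, let $\theta'=(\mu^\dagger,\sqrt{1+\epsilon}\,A^\dagger)$, so that $Q(\theta')\le(1+\epsilon)Q(\theta^\dagger)$. Since $\det I(u)\ge ce^{-C|u|}$, finiteness of $Q(\theta^\dagger)$ implies $\Sigma_0^{-1}\succeq(2/p)(\Sigma^\dagger)^{-1}$. This inequality is strict at $\theta'$.

Let $\Delta$ be the distance from $\hat u$ to the nearest point $\mu'+A'z_j$, and put $\varpi=ce^{-C|\hat u|}\pi_{\theta'}(\hat u)$. Then
$$
P(\Delta>t\mid y)\le e^{-m\varpi t^p}\quad(t\le1),\qquad Y_i(\theta')\le Cm^{2/p}\Delta^2e^{C(|\hat u|+\Delta)}.
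$$
On $\{\Delta\le1\}$, integrate the tail bound. On $\{\Delta>1\}$, bound $\Delta$ by the distance to the first point, and use the other points to gain a factor $e^{-(m-1)\varpi}$. Together these give
$$
E\{Y_i(\theta')^{1+\eta}\mid y\}\le Ce^{C|\hat u|}\pi_{\theta'}(\hat u)^{-2(1+\eta)/p}.
$$
The same bound holds given both $y$ and $u$, and $Y_i=0$ unless $|\hat u-u|\le1$. The strict matrix inequality therefore bounds $EY_i(\theta')^{1+\eta}$ for small $\eta>0$. By uniform integrability, $\bar Y(\theta')\to c_pQ(\theta')$.

Finally, let $F\subset\Theta$ be a closed set excluding $\theta^\dagger$. By compactness, $\min_FQ_H>c_pQ(\theta')$ for small $\epsilon$ and large $H$. Then (17) gives $P(\tilde\theta\in F)\to0$. ∎

**Corollary 1 (MC).** In Theorem 3(iii), Gaussian responses give
$$
\tilde\mu\to\mu_0,\qquad\tilde\Sigma\to(1+2/p)\Sigma_0.
$$
In the Poisson random intercept model, $(\tilde\mu,\tilde\sigma^2)\to(\mu_0+\sigma_0^2,\,3\sigma_0^2)$.

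*Proof.* By Hölder's inequality, the density proportional to $\{\pi_{\theta_0}(\det I)^{1/p}\}^{p/(p+2)}$ minimizes $Q$ among all densities. In the first model $I$ is constant, and in the second $I(u)=e^u$. In both cases this density is the stated Gaussian. ∎

## 5. Discussion

For the standard simulated likelihood, MC and QMC need the same number of points up to subpolynomial factors. A fixed change of scale gives QMC a polynomial advantage over that threshold. The results have the following limits.

- **Boundary cases.** We determine exponents, and do not treat $a=a_*$ or logarithmic factors. The necessity in Theorem 1 concerns likelihood ratio regions. We do not claim that Theorem 2 is sharp.
- **Coarse QMC grids.** Theorem 1 shows that coverage fails when $a<p/2$, but in this range we identify the limit of the estimator only for MC.
- **Other rules.** The proofs use independent random shifts. They do not cover one unshifted grid shared by all groups. The lower bounds also do not apply to grids recentred at each mode, such as those of Tang (2025).
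- **Other models.** Purely fixed coefficients, crossed random effects and growing $p$ require further work.

## Appendix A: Technical lemma for the likelihood

*Proof of Lemma 1.* Let $\mathcal G$ be the set on which the sample average of $\nabla^2B(0;X)$ is at least $I(0)/2$, and $\hat u$ exists with $|\hat u|\le C_0\sqrt{\log n}$. The first condition fails with negligible probability, by Hoeffding's inequality. It implies
$$
-\nabla^2\ell(u')\succeq\tfrac12ne^{-C|u'|}I(0).\tag{18}
$$

Choose $C_0$ so large that $|u|>(C_0/2)\sqrt{\log n}$ has probability $O(n^{-2a-b-2})$. For the other values of $u$, the score $\nabla\ell(u)$ is a sum of $n$ independent centred vectors. Each of their moments is at most $n^{o(1)}$, because their conditional cumulants are derivatives of $B$. Hence $\nabla\ell(u)\prec\sqrt n$. Concavity and (18) give $\hat u-u\prec n^{-1/2}$, which proves (a).

The upper bound on $h$ in (b) follows from (18) for $t\le1$, and from concavity for $t>1$. The other bounds follow from Assumption 2 and $\nabla\ell(\hat u)=0$.

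By (b), $\int h^j=n^{-p/2+o(1)}$. We also have $\pi_\theta(u')\le\pi_\theta(\hat u)e^{Ct\sqrt{\log n}}$, and the ratio of these two densities is $1+O_\prec(t)$ for $t\le1$. This gives the expansion of $\int h^j\pi_\theta$. It also shows that the $j$-th posterior moment of $|u'-\hat u|$ is $O_\prec(n^{-j/2})$ for every $j$.

Now $\nabla\log L$ is the posterior mean of $\nabla\log\pi_\theta$. Its derivative is the posterior mean of $\nabla^2\log\pi_\theta$ plus the posterior covariance of $\nabla\log\pi_\theta$. These derivatives of $\log\pi_\theta$ are quadratic in $u'$, so (c) follows. ∎

## Appendix B: Technical lemmas for MC and QMC

Write $R=\sum_jg(z_j)$, where
$$
g(z)=\frac{w(z)h(\mu+Az)}{m\int h\pi_\theta}.
$$
Then $ER=1$ for every $\theta$, and $g(\hat z)=n^{o(1)}/\lambda$. Put $\delta=r/\sqrt n$.

*Proof of Lemma 2.* The bound $\log R\le C\log n$ follows from $w\le\gamma^p$, $h\le1$ and $\int h\pi_\theta\ge n^{-C}$.

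Give the grid points the weights $g(z_j)/R$. Then $\nabla\log\tilde L$ is the weighted mean of $\nabla_\theta\ell(\mu+Az_j)$. Its derivative is the weighted mean of the Hessians plus the weighted covariance of the gradients. Lemma 1 now gives the remaining bounds that hold for every grid.

Fix a small $\epsilon>0$. It suffices to prove the other estimates up to factors $n^{C\epsilon}$.

**Case 1: $\lambda\ge n^\epsilon$.** Call $q$ a *bump* if its derivatives of order $0\le j\le p$ are bounded by
$$
n^{j/2+o(1)}\exp\{-n^{1-o(1)}\min(|z-\hat z|,|z-\hat z|^2)\}.
$$
A bump satisfies $\int|\partial_1\cdots\partial_pq|\prec1$ and $m\int q^2\phi_\gamma\prec\lambda$. Bernstein's inequality for MC, and (2) for QMC, therefore give
$$
\lambda^{-1}\Big\{\sum_jq(z_j)-m\int q\phi_\gamma\Big\}\prec\sqrt v.\tag{19}
$$

By Lemma 1, the components of $\lambda g$, $\lambda n^{-1/2}\nabla_\theta g$ and $\lambda n^{-1}\nabla^2_\theta g$ are bumps. Thus
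$$
R-1\prec\sqrt v,\qquad\nabla R\prec\sqrt{nv},\qquad\nabla^2R\prec n\sqrt v,
$$
and all three quantities are centred. Expanding $\log R$ and $1/R$ about $R=1$ proves every claim in this case, except the bound on $E\nabla\log R$.

**Case 2: $\lambda<n^\epsilon$.** Here $r^2\le n^{2\epsilon}v$. Outside an event of negligible probability, all $|z_j|\le(\log n)^{2/3}$. On that ball, Lemma 1(b) gives
$$
-\log h(\mu+Az)=n^{1+o(1)}|z-\hat z|^2.\tag{20}
$$

Let $\eta>0$. If $n^\eta\delta\le1$, the cube of half-side $n^\eta\delta$ about $\hat z$ has expected count at least $n^{p\eta-o(1)}$. It is then nonempty for QMC, and empty with negligible probability for MC. If $n^\eta\delta>1$, every point is within $n^{2\eta}\delta$ of $\hat z$. In either case, the nearest point is at distance $O_\prec(\delta)$.

By (20), points farther than $n^\eta\delta$ from $\hat z$ then carry negligible total weight, for every $\eta>0$. Hence
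$$
\log R\prec r^2,\qquad\nabla\log R\prec\sqrt n\,r,\qquad\nabla^2\log R\prec nr^2.
$$

**The mean of the gradient.** If $r>n^{1/2-\epsilon}$, the bound $\sqrt n\,r\le n^\epsilon r^2$ suffices. Assume that $r\le n^{1/2-\epsilon}$. We compare a change in $\theta$ with a shift of the grid, which leaves the law of the grid unchanged.

Let $\partial$ be the derivative in a bounded direction $(\dot\mu,\dot A)$. Put $\xi=A^{-1}(\dot\mu+\dot A\hat z)$, and define
$$
U_l(z)=\xi_l\exp\{(z_l^2-\hat z_l^2)/(2\gamma^2)\}.
$$
Shifting all the $x_j$ modulo one at a suitable constant velocity moves each $z_j$ with velocity $U(z_j)$. Write $\mathcal D$ for the derivative along this shift.

Let $\zeta$ be a fixed smooth cutoff with values in $[0,1]$, equal to one for $|z-\hat z|\le1$ and zero for $|z-\hat z|\ge2$. Set
$$
F=\log\Big\{e^{-n^{1-\epsilon}}+\sum_j(\zeta g)(z_j)\Big\},\qquad q=\partial g-U\cdot\nabla_z(\zeta g).
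$$
The function $F$ is smooth in the shift. Its derivative $\mathcal DF$ is polynomially bounded, because $g\le\exp(-n^{1-o(1)})$ wherever $\nabla\zeta\ne0$. Shift invariance and $ER=1$ give
$$
E\,\mathcal DF=0,\qquad E\sum_jq(z_j)=0.
$$

Since $\log R\prec r^2\le n^{1-2\epsilon}$, the cutoff and the added constant have negligible effect. So, outside an event of negligible probability and up to a negligible error,
$$
\partial\log R-\mathcal DF=R^{-1}\sum_jq(z_j).\tag{21}
$$

For $|z-\hat z|\le1$,
$$
\frac{q(z)}{g(z)}=\nabla\ell(\mu+Az)^\top\{\dot\mu+\dot Az-AU(z)\}-\partial\log L-U(z)\cdot\nabla\log w(z).
$$
Both $\nabla\ell$ and the vector in braces vanish at $z=\hat z$. Therefore $q/g\prec1+n|z-\hat z|^2$, and $\lambda q$ is a bump.

In Case 2, this makes (21) $O_\prec(r^2)$. In Case 1, (19) shows that (21) equals $\sum_jq(z_j)+O_\prec(v)$. Taking expectations proves the required bound in both cases. ∎

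*Proof of Lemma 3.* Here $\lambda r^p=1$ and $\delta\le n^{-\epsilon}$. Fix $0<\eta<\epsilon/4$. Let $\varphi$ be the univariate standard normal density, and let $\mathcal Q(t)$ be the box centred at $\Phi(\hat z)$ with half-sides $t\varphi(\hat z_l)$. For $t\le n^\eta\delta$, its image under $\Phi^{-1}$ extends a distance $\{1+o(1)\}t$ on each side of $\hat z$.

The expected count in $\mathcal Q(n^{-\eta}\delta)$ tends to zero. As in Case 2 above, $\mathcal Q(n^\eta\delta)$ is nonempty with probability tending to one. Hence, with probability at least $1/2$, the smaller box is empty and the larger one is not. On this event Lemma 1 gives
$$
\max(\log R,F)\le-n^{-2\eta-o(1)}r^2.
$$
Since $\log R\le C\log n$ for every grid, letting $\eta\downarrow0$ proves the first claim.

For the second, let $F^\xi$ be the value of $F$ after shifting the grid by $(\xi_l\varphi(\hat z_l))_l$. Let $\mathcal D_l$ be the derivative in $\xi_l$. Shift invariance and the Cauchy–Schwarz inequality give, for every fixed $\xi$,
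$$
E(F^\xi-F)^2\le|\xi|^2\sum_lE(\mathcal D_lF)^2.\tag{22}
$$

Average (22) over $\xi$ uniform on $[-2n^\eta\delta,2n^\eta\delta]^p$. On the event above, the shift moves a point into $\mathcal Q(n^{-2\eta}\delta)$ with probability at least $cn^{-3p\eta}$. When it does, $F^\xi\ge-n^{-4\eta+o(1)}r^2$. Consequently
$$
\sum_lE(\mathcal D_lF)^2\ge\frac{n^{-(3p+4)\eta-o(1)}r^4}{4p\,n^{2\eta}\delta^2}=n^{1-(3p+6)\eta-o(1)}r^2.
$$

Each $\mathcal D_lF$ is centred. By (21), it differs from $\partial_l\log R$ by $O_\prec(r^2)$, and $r^2\le n^{1/2-\epsilon}r$. Letting $\eta\downarrow0$ proves the variance bound. ∎
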